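# Fast Kernels for Two-Dimensional Matching

Claude

*Autonomous unpublished manuscript*

Vishwanathan and Smola (2004) showed that the weighted substring kernel of two strings can be evaluated in linear time. This paper extends their theorem to two-dimensional arrays, with every rectangular subarray as a feature. On arrays with $N$ cells the suffix tree method costs up to $N^{3/2}$. We give an exact, deterministic algorithm that takes $O(N\log^4N)$ time for constant, exponentially decaying and bounded-range weights.

Arbitrary shape-dependent weights are handled exactly in $O(N^{5/4}\log^3N)$ time and, if nonnegative, within a factor $1+\varepsilon$ in near-linear time. The method also finds the largest common subarray, and counts the distinct subarrays of every shape, in near-linear time.

## 1 Introduction

Images, aligned sequence families and tables are discrete objects with two axes. A natural way to compare two of them is to count the rectangular patterns they share. For objects with a single row this is the string kernel

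$$k(x,y)=\sum_s w_s\,\mathrm{num}_s(x)\,\mathrm{num}_s(y),$$

where $\mathrm{num}_s(x)$ counts the occurrences of $s$ in $x$. Theorem 1.5 of Vishwanathan and Smola (2004) evaluates it in $O(|x|+|y|)$ time with a suffix tree. Later work reduced the space (Teo and Vishwanathan, 2006; Belazzougui and Cunial, 2017).

In two dimensions, suffix trees remain linear if only *square* patterns are considered (Giancarlo, 1995; Kim et al., 2011). For rectangles one can run the string algorithm once for each value of the shorter side. This costs $O(N\rho)$, where $\rho\le\sqrt N$ is the shortest side of the two arrays. Giancarlo (1993) showed that a natural class of suffix-tree-like indexes for rectangles must be this large. Gawrychowski and Górkiewicz (2025) avoided that barrier for the task of locating one query pattern. For the kernel, which sums over all patterns, we know of no earlier exponent below $3/2$.

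Our bounds are as follows. In each row the suffix tree method takes $O(N^{3/2})$ time.

| Task | Time |
|---|---|
| Constant, decaying or bounded-range weights, exact | $O(N\log^4N)$ |
| Arbitrary shape weights, exact | $O(N^{5/4}\log^3N)$ |
| Arbitrary nonnegative shape weights, factor $1+\varepsilon$ | $O(\varepsilon^{-1}N\log^6N)$ |
| Arbitrary shape weights with $0/1$ features, exact | $O(N\log^4N)$ |

The idea is the following. By symmetry, patterns may be assumed at least as wide as they are high. For height $h$ it should then suffice to examine one column in every $h$, and $\sum_h N/h=O(N\log N)$. This harmonic sum is due to Gawrychowski and Górkiewicz, who use evenly spaced cuts and try each alignment of the query. To compare two whole arrays, the sampled columns must instead be chosen by content, so that equal patterns are sampled alike. We find such samples for every height in far less time than it takes to read the input. We then count the matching pairs exactly from the samples, including the pairs in periodic regions.

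Several ingredients come from earlier work. The samples are built from the synchronizing sets of Kempa and Kociumaka (2019). Comparing the strings on both sides of a sample, with periodic regions treated separately, follows Charalampopoulos et al. (2021). Least common multiples of row periods, and canonical phases for them, are used in the study of two-dimensional repetitions (Marcus and Sokol, 2017; Amir et al., 2020; Charalampopoulos et al., 2020).

**Outline of the Paper** Section 2 defines the kernel and converts arrays to strings. Section 3 constructs the samples and proves the main result, Theorem 7. Section 4 treats further weighting schemes, and Section 5 treats prediction and higher dimensions. Section 6 concludes.

## 2 Kernels

### 2.1 Array Kernels

Let $X$ and $Y$ be rectangular arrays with $N$ cells in total, and let $\rho$ be the smallest of their four side lengths. Their letters are integers of size $N^{O(1)}$. An array with $h$ rows and $\ell$ columns has *shape* $(h,\ell)$. Let $\mathrm{num}_P(X)$ be the number of occurrences of $P$ as a contiguous subarray of $X$. We study

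$$K(h,\ell)=\sum_{P\text{ of shape }(h,\ell)}\mathrm{num}_P(X)\,\mathrm{num}_P(Y),
\qquad k(X,Y)=\sum_{h,\ell\ge1}w(h,\ell)\,K(h,\ell). \tag{1}$$

For $w\ge0$ this is a scalar product of feature vectors. For arrays with one row it is the string kernel with length-dependent weights. Only shapes that fit in both arrays matter, and there are at most $N$ of them.

We write $[E]$ for the indicator of a condition $E$. A function of $\ell$ is *$J$-geometric* if it is a linear combination of at most $J$ terms

$$\ell\mapsto\lambda^{\ell-t}\,[\ell\ge t],\qquad \lambda\ne0,\quad t\in\{1,\dots,N\}. \tag{2}$$

The weights are *$J$-geometric* if, for every $h$, both $w(h,\ell)$ and $w(\ell,h)$ agree on $\ell\ge h$ with given $J$-geometric functions. The parameters may depend on $h$ arbitrarily. Examples are:

- Constant weights, with $J=1$.
- Decay by area, $\lambda^{h\ell}$, or by perimeter, $\lambda^{h+\ell}$, with $J=1$.
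- Any of these restricted to $h\ell\le A$, or to bounded side lengths, with $J=2$.
- The indicator of one shape, with $J=2$. The shape $(1,1)$ gives the bag of characters.

These cover the analogues of all four length-dependent schemes listed by Vishwanathan and Smola.

We use a word RAM with $\Theta(\log N)$-bit words. Arithmetic on weights has unit cost, as in the string setting. Algorithms that output counts need only $O(\log N)$-bit integers.

### 2.2 Converting Arrays to Strings

A *strip* of height $h$ consists of $h$ consecutive rows of $X$ or $Y$, read as a string whose letters are columns. A *window* is an occurrence of a substring in a strip. Thus $K(h,\ell)$ counts pairs of equal windows of length $\ell$, one from each array. The strips of one height have total length at most $N$.

For each power of two $g\le\rho$, give integer names to the columns of height $g$ by radix sorting pairs of names of height $g/2$ (Karp et al., 1972). Concatenate the strips of height $g$, with distinct separators, into a string $T_g$ of length $O(N)$. Preprocess $T_g$ and its reverse in linear time, so that the length $\mathrm{lcp}$ of the longest common prefix of two suffixes is available in constant time (Farach, 1997; Bender and Farach-Colton, 2000).

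If $g\le h<2g$, a strip of height $h$ has two *components*: its top $g$ rows and its bottom $g$ rows. They cover the strip, so a letter of the strip is identified by a pair of names. The $\mathrm{lcp}$ of two windows is the minimum over the components. Hence windows can be compared lexicographically in constant time, in either reading direction, although the strips are never written down.

Shapes with $h>\ell$ are handled by transposing both arrays. The three shapes with $h\le\ell\le2$ are handled by sorting. Each remaining shape is assigned to the power of two $\tau$ with

$$3\tau\le\ell<6\tau .$$

Call $(h,\tau)$ *relevant* if $h\le\rho$, $h<6\tau$, and both arrays have width at least $3\tau$. For a relevant pair there are $O(N/\tau)$ strips, and $\tau\le N/h$. Summing first over $\tau$ and then over $h$ gives

$$\sum_{(h,\tau)\text{ relevant}}\frac1\tau=O(\log 2\rho),
\qquad \sum_{(h,\tau)\text{ relevant}}\frac1{\sqrt\tau}=O(\sqrt\rho). \tag{3}$$

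Our goal is therefore to spend about $N/\tau$ time on each relevant pair.

## 3 Anchors and Matching Windows

### 3.1 Definition

We write $T[i,j)$ for the substring on positions $i,\dots,j-1$, and $\mathrm{per}$ for the smallest period. The *context* of position $i$ is $T[i,i+2\tau)$. We use the following published result.

**Lemma 1** (Kempa and Kociumaka, 2019, Proposition 8.10)
Let $T$ be a string of length $n$ over integers of size $n^{O(1)}$, and let $\tau\le n/2$. In $O(n)$ deterministic time one can find a set $A\subseteq\{1,\dots,n-2\tau+1\}$ of size $O(n/\tau)$ such that:

(a) Two positions with equal contexts are both in $A$ or both outside it.

(b) For $1\le i\le n-3\tau+2$, we have $A\cap[i,i+\tau)=\emptyset$ if and only if $\mathrm{per}(T[i,i+3\tau-1))\le\tau/3$.

A *run* is an occurrence of a substring of $T_g$ that has length at least $2\tau$, has smallest period $p\le\tau/3$, and cannot be extended with period $p$. Its *root* is the lexicographically least rotation of its first $p$ letters. A run contains no separator.

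A string with periods $p,q$ and length at least $p+q$ also has period $\gcd(p,q)$ (Fine and Wilf, 1965). Consequently, any part of a run of length at least $\tau$ has the same smallest period as the run, and lies in no other run.

Cut $T_g$ into segments of length $\tau$. Every run contains a whole segment, so there are $O(N/\tau)$ runs. To find them, compute the period of each segment in $O(\tau)$ time and extend it by $\mathrm{lcp}$ queries. Each root is found in $O(\tau)$ time, and the roots are named by sorting.

We compute $A$ and the runs for all powers of two $g$ and $\tau$ that are needed. All preprocessing so far takes $O(N\log^2N)$ time.

### 3.2 Anchors

Fix a relevant pair $(h,\tau)$. It is not enough to take the union of the sets $A$ of a strip's components. Both components may have short periods, and hence no samples, while the strip itself has no short period. We fill these gaps arithmetically.

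A *stretch* is a window of length at least $2\tau$ obtained by intersecting a run of the first component with a run of the second. Let the runs have periods $p_1,p_2$, and put $L=\mathrm{lcm}(p_1,p_2)$.

Consider a position whose context lies in the stretch. For $j=1,2$, let $\theta_j\in[0,p_j)$ be its offset within the root of the $j$th run. Put $\delta=(\theta_2-\theta_1)\bmod\gcd(p_1,p_2)$. By the Chinese remainder theorem there is a unique $\theta\in[0,L)$ with

$$\theta\equiv\theta_1\pmod{p_1},\qquad \theta\equiv\theta_2-\delta\pmod{p_2}. \tag{4}$$

We call $\theta$ the *phase* of the position. The two roots together with $\delta$ form its *type*.

Moving one position to the right preserves the type and adds one to the phase modulo $L$. The context determines the type and phase. Conversely, the type and phase determine all letters up to the end of the stretch. Hence two windows of the same length $\ell\ge2\tau$ that lie in stretches are equal exactly when their first positions have the same type and phase.

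A position whose context lies in its strip is an *anchor* if

- it belongs to $A$ in at least one component, or
- its context lies in a stretch with $L>\tau$, and its phase is a multiple of $\tau$.

A window *contains* an anchor if it contains the anchor's whole context.

**Lemma 2**
For a relevant pair $(h,\tau)$ the following hold.

1. There are $O(N/\tau)$ anchors and stretches, and the stretches have total length $O(N)$. All can be listed, with the type and initial phase of each stretch, in $O((N/\tau)\log N)$ time.
2. Equal windows contain anchors at the same offsets.
3. A window of length at least $3\tau$ contains no anchor if and only if it lies in a stretch with $L\le\tau$. This stretch is unique.

*Proof* **Claim 1.** Each strip of height $g$ serves at most once as a first component and at most once as a second. So there are $O(N/\tau)$ anchors of the first kind.

Associate with each run the interval of positions whose contexts lie in it. Within one component these intervals are disjoint. Stretches correspond to nonempty intersections of intervals from the two components, and are found by merging the two lists. Their number is at most the total number of intervals, which is $O(N/\tau)$. The intersections are disjoint, and each stretch is $2\tau-1$ positions longer than its intersection. The total length is therefore $O(N)$.

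Solving (4) takes $O(\log N)$ time per stretch. If $L>\tau$, any $\tau$ consecutive phases wrap around at most once, and include one or two multiples of $\tau$. So there are $O(N/\tau)$ anchors of the second kind, each found in constant time.

**Claim 2.** Being an anchor depends only on the context. For the first kind this is Lemma 1(a). For the second kind, a context lies in a stretch exactly when both its components have period at most $\tau/3$, and it then determines $L$ and $\theta$.

**Claim 3.** Suppose the window contains no anchor. By Lemma 1(b), both components of every subwindow of length $3\tau-1$ lie in runs. Consecutive subwindows overlap in at least $\tau$ positions, so they lie in the same runs. Hence the window lies in a unique stretch. It contains the contexts of at least $\tau$ consecutive positions, so $L>\tau$ would produce an anchor of the second kind.

Conversely, let the window lie in a stretch with $L\le\tau$. It contains no anchor of the second kind. Every position whose context lies in the window is among the first $\tau$ positions of some subwindow of length $3\tau-1$. By Lemma 1(b), it is not in $A$ in either component. ■

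The next lemma is needed only for arbitrary weights.

**Lemma 3**
For a relevant pair $(h,\tau)$, the stretches with $L\le\tau$ have only $O\big(N\log^2N/(h\tau)\big)$ distinct values of $L$.

*Proof* In both arrays, mark every $h$th row and divide the columns into groups of $\tau$. Each stretch includes a marked row and a whole group. There are at most $N/(h\tau)$ such combinations. Fix one.

Within the group, each row of component $j$ has period $p_j$, so its smallest period divides $p_j$ by the Fine–Wilf theorem. The least common multiple of these row periods divides $p_j$ and is a period of the component, so it equals $p_j$. Hence $L$ is the least common multiple of the smallest periods of all rows of the strip within the group.

As rows are added upward from the marked row, the running least common multiple at least doubles whenever it changes. It therefore takes at most $1+\log_2\tau$ values not exceeding $\tau$. The same holds downward, and $L$ is determined by one value from each direction. ■

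### 3.3 Matching Windows

We cannot afford to list pairs of anchors. We group them by a decomposition of the kind used by Cole et al. (2004).

**Lemma 4**
Let lists $U,V$ hold $M\ge2$ strings in total, with constant-time $\mathrm{lcp}$ queries and comparisons. In $O(M\log M)$ time, $U\times V$ can be partitioned into products $U'\times V'$ such that each element occurs in $O(\log M)$ products, and on each product $\mathrm{lcp}(u,v)$ is a known function of $u$ alone or of $v$ alone.

For lists of numbers the same holds, with the truth value of $u<v$ constant on each product.

*Proof* Imagine a distinct end marker on each string, and sort the strings once. Let $z$ be the longest prefix shared by more than $M/2$ of them. It is found by comparing each string with the one $\lfloor M/2\rfloor$ places later.

Fewer than $M/2$ strings do not start with $z$. If $s$ is one of them and $s'$ starts with $z$, then $\mathrm{lcp}(s,s')=\mathrm{lcp}(s,z)$. These pairs form two products.

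Classify the strings starting with $z$ by their next letter. Each class has size at most $M/2$. Collect the classes into at most three groups of size at most $M/2$, by inserting them one at a time and merging the two smallest groups whenever there are four. Pairs from different groups have $\mathrm{lcp}$ equal to $|z|$ and form at most six products.

Recurse on each group and on the strings not starting with $z$, preserving the sorted order. There are $O(\log M)$ levels, each of linear cost.

For numbers, sort with $V$ before $U$ in ties and halve the list recursively. Pairs separated by a cut form two products. ■

For integers $m$ and $\ell,L\ge1$, define

$$\langle m\rangle_\ell=\max(0,m-\ell+1),\qquad
\langle m\rangle^L_\ell=\sum_{j\ge0}\langle m-jL\rangle_\ell .$$

There are $\langle a_1+b_1\rangle_\ell$ integer pairs with $a\le a_1$, $b\le b_1$ and $a+b=\ell$. By inclusion–exclusion, the number of such pairs in a nonempty rectangle $[a_0,a_1]\times[b_0,b_1]$ is

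$$\langle a_1+b_1\rangle_\ell-\langle a_0+b_1-1\rangle_\ell-\langle a_1+b_0-1\rangle_\ell+\langle a_0+b_0-2\rangle_\ell . \tag{5}$$

A *bundle* consists of a *stride* $L$ and two lists $U,V$ of integer pairs $(c,m)$, with $|c|=N^{O(1)}$ and $|m|=O(\tau)$. Its *size* is $|U|+|V|$, and its *value* at $\ell$ is

$$\sum_{(c,m)\in U}\ \sum_{(c',m')\in V}cc'\,\langle m+m'\rangle^L_\ell . \tag{6}$$

For $m\le12\tau$ we have $\langle m\rangle_\ell=\langle m\rangle_\ell^{12\tau}$, so terms without a stride are also of this form.

**Lemma 5**
For a relevant pair $(h,\tau)$, one can construct in $O((N/\tau)\log^2N)$ time bundles of total size $O((N/\tau)\log^2N)$ whose values sum to $K(h,\ell)$ for every $\ell\in[3\tau,6\tau)$. Each stride is either $12\tau$ or the value $L\le\tau$ of a stretch.

*Proof* By Lemma 2, two equal windows either both contain an anchor or both contain none. We count the two cases separately.

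**Windows with an anchor.** For an anchor $u$, let $\mathrm{right}(u)$ be the suffix of its strip starting at $u$. Let $\mathrm{left}(u)$ be the reverse of the substring strictly between the preceding anchor and $u$. If there is no preceding anchor, use all letters before $u$. Truncate both strings to length $6\tau$.

The windows of length $\ell$ whose first anchor is $u$ are exactly the intervals $[u-a,u+b)$ with

$$0\le a\le|\mathrm{left}(u)|,\qquad 2\tau\le b\le|\mathrm{right}(u)|,\qquad a+b=\ell .$$

Equal windows have their first anchors at the same offset, and these anchors have equal contexts. So group the anchors by context. Within a group, an anchor $u$ of $X$ and an anchor $v$ of $Y$ contribute (5), with

$$a_0=0,\quad a_1=\mathrm{lcp}(\mathrm{left}(u),\mathrm{left}(v)),\quad
b_0=2\tau,\quad b_1=\mathrm{lcp}(\mathrm{right}(u),\mathrm{right}(v)).$$

Apply Lemma 4 to the left strings, and again to the right strings within each resulting product. On each final product, every argument in (5) is a number depending on $u$ plus a number depending on $v$, and is at most $12\tau$. The product thus gives four bundles. Each anchor occurs in $O(\log^2N)$ products.

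**Windows without an anchor.** These are the windows in stretches with $L\le\tau$. We first shorten the stretches. If $e-s>12\tau$ and $\ell<6\tau$, the windows in $[s,e)$ are those in $[s,s+12\tau)$, plus those in $[s+6\tau,e)$, minus those in $[s+6\tau,s+12\tau)$. Repeating this replaces all stretches by $O(N/\tau)$ *pieces*, each of length at most $12\tau$ and with a sign.

Group the pieces by type. Represent each as an interval $[s,e)$, where $s$ is now its initial phase. Two pieces $[s,e)$ and $[s',e')$ of the same type have

$$\sum_{j\in\mathbb Z}\Big\langle\,\big|[s,e)\cap[s'+jL,e'+jL)\big|\,\Big\rangle_\ell$$

pairs of equal windows. Suppose that $n'=e'-s'\le e-s$; the other case is symmetric. A translate of the shorter interval protrudes on the left, protrudes on the right, or is contained in the longer one. These cases are exclusive.

The left protrusions are the positive integers congruent to $s-s'$ modulo $L$. The right protrusions are those congruent to $e'-e$. Containment means $(s-s')/L\le j\le(e-e')/L$. The sum therefore equals

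$$\begin{aligned}
&\big\langle n'-1-((s-s'-1)\bmod L)\big\rangle^L_\ell
+\big\langle n'-1-((e'-e-1)\bmod L)\big\rangle^L_\ell\\
&\qquad+\Big(\Big\lfloor\frac{e-e'}L\Big\rfloor+\Big\lfloor\frac{s'-s}L\Big\rfloor+1\Big)\langle n'\rangle_\ell .
\end{aligned} \tag{7}$$

For $i=qL+r$ and $i'=q'L+r'$ with $0\le r,r'<L$, we have

$$\lfloor(i-i')/L\rfloor=q-q'-[r<r'],\qquad (i-i')\bmod L=r-r'+L\,[r<r'].$$

Expand (7) into five summands. For each, apply the numerical form of Lemma 4 to the lengths of the pieces of $X$ and $Y$, and then to the one pair of residues, if any, that the summand involves. On each resulting product, the summand times the two signs has the form (6), or is a sum of two such forms. Each piece occurs in $O(\log^2N)$ bundles. ■

### 3.4 Efficient Kernel Computation

It remains to sum the values of a bundle against the weights without expanding its pairs.

**Lemma 6**
Given a bundle of size $M$ from Lemma 5 and a term (2), the sum over $\ell$ of the term times the value of the bundle can be computed in $O(M\log N)$ time.

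*Proof* Put $G(n)=\sum_{i=0}^n\lambda^i(n-i+1)$ for $n\ge0$, and $G(n)=0$ otherwise. Then $\sum_{\ell\ge t}\lambda^{\ell-t}\langle m\rangle_\ell=G(m-t)$. Define

$$B=\begin{pmatrix}\lambda&0&0\\ \lambda&1&0\\ \lambda&1&1\end{pmatrix},\qquad
C=\begin{pmatrix}B^L&0\\ B^L&I\end{pmatrix},\qquad
D=\begin{pmatrix}B&0\\0&B\end{pmatrix}.$$

The matrices $C$ and $D$ commute, and they are invertible because $\lambda\neq0$. Let $\mathbf 1$ be the all-ones vector and $\mathbf e_6$ the sixth unit vector. Induction on $n$ gives $B^n\mathbf 1=(\lambda^n,\ \sum_{i=0}^n\lambda^i,\ G(n))^{\mathsf T}$. Induction on $q$ then gives, for $q\ge0$ and $0\le r<L$,

$$\sum_{j\ge0}G(qL+r-jL)=\mathbf e_6^{\mathsf T}C^qD^r\mathbf 1 .$$

For entries $(c,m)\in U$ and $(c',m')\in V$, write $m-t=qL+r$ and $m'=q'L+r'$ with $0\le r,r'<L$. Let $\chi=[r+r'\ge L]$. The pair contributes zero if $m+m'<t$. Otherwise it contributes

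$$\big(c\,\mathbf e_6^{\mathsf T}C^{q+\chi}D^{r-\chi L}\big)\,\big(c'\,C^{q'}D^{r'}\mathbf 1\big).$$

For either value of $\chi$, each factor depends on one entry and is found by repeated squaring in $O(\log N)$ time.

For each entry of $U$ we thus need the sum of the second factors over the entries with $m'\ge t-m$, separately for $r'<L-r$ and for $r'\ge L-r$. Process $U$ in increasing order of $m$. Insert the entries of $V$, as they become eligible, into a balanced search tree on $r'$ that stores subtree sums. Each insertion and query costs $O(\log N)$. ■

**Theorem 7**
Let $X,Y$ be arrays with $N$ cells in total and shortest side $\rho$. The following can be done exactly and deterministically.

1. For $J$-geometric weights, $k(X,Y)$ can be computed in $O(JN\log^3N\log2\rho)$ time, which is $O(JN\log^4N)$.
2. All values $K(h,\ell)$, and hence $k(X,Y)$ for arbitrary shape weights, can be computed in $O(N\sqrt\rho\,\log^3N)$ time, which is $O(N^{5/4}\log^3N)$.

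*Proof* The preprocessing is within both bounds. By Section 2.2 it suffices to treat the relevant pairs $(h,\tau)$, once for the given arrays and once for their transposes. For each pair, build the bundles of Lemma 5.

**Claim 1.** Restrict $w(h,\cdot)$ to the interval $\max(h,3\tau)\le\ell<6\tau$. For the transposes, use the transposed weights and require $\ell>h$. A term (2) restricted to an interval is a linear combination of two such terms. By Lemmas 5 and 6, the pair $(h,\tau)$ costs $O(J(N/\tau)\log^3N)$. The first sum in (3) gives the bound.

**Claim 2.** For each bundle, multiply the Laurent polynomials $\sum_U c\,z^m$ and $\sum_V c'z^{m'}$. Their exponents are $O(\tau)$ in absolute value. Using direct multiplication or the fast Fourier transform, whichever is cheaper, this takes time

$$O\big(\min\{|U||V|,\ \tau\log N\}\big)=O\big((|U|+|V|)\sqrt{\tau\log N}\big).$$

By Lemma 5 and the second sum in (3), the total over all relevant pairs is $O(N\sqrt\rho\log^{5/2}N)$.

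For each stride $L$, add the products of that stride into one coefficient array $f_L$ of length $O(\tau)$. We need $\sum_m f_L[m]\langle m\rangle_\ell^L$ for every $\ell$. Take suffix sums of $f_L$ with step $L$, and then take ordinary suffix sums twice. This yields all these values in $O(\tau)$ time. Adding over the strides gives $K(h,\ell)$ on $[3\tau,6\tau)$.

By Lemma 3 and $\tau\le N/h$, the arrays cost $O(N\log^2N/h)$ for one pair $(h,\tau)$. Summed over $O(\log N)$ values of $\tau$ and over $h\le\rho$, this is $O(N\log^3N\log2\rho)$, which is within the bound. ■

## 4 Weights and Kernels

### 4.1 Generic Nonnegative Weights

If a small relative error is acceptable, every nonnegative weighting can be handled in near-linear time.

**Corollary 8**
For $0<\varepsilon\le1$, all values $K(h,\ell)$ can be approximated within a factor $1+\varepsilon$ in $O(\varepsilon^{-1}N\log^6N)$ time. The same therefore holds for $k(X,Y)$ whenever $w\ge0$. The shape of a common subarray of maximum area can be found exactly in $O(N\log^5N)$ time.

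*Proof* Fix $h\le\rho$. The indicator of one width is $2$-geometric with $\lambda=1$. So, after preprocessing, Lemmas 5 and 6 compute any single $K(h,\ell)$ with $\ell\ge h$ in $O((N/h)\log^3N)$ time.

The values $K(h,\ell)$ are integers in $[0,N^2]$. They do not increase with $\ell$, since equal windows remain equal when their last column is removed.

Start at $\ell=h$. Find by binary search the largest $\ell'$ with $K(h,\ell')\ge K(h,\ell)/(1+\varepsilon)$. Report $K(h,\ell)$ for all widths in $[\ell,\ell']$, and continue at $\ell'+1$. The value reaches zero after $O(\varepsilon^{-1}\log N)$ rounds, each with $O(\log N)$ evaluations. Sum over $h$ and repeat for the transposes.

For the last statement, one binary search per height finds the largest $\ell\ge h$ with $K(h,\ell)>0$, if there is one. Again repeat for the transposes. ■

### 4.2 Binary Features

A common variant of (1) replaces $\mathrm{num}_P$ by $[\mathrm{num}_P>0]$. For this variant, arbitrary shape weights can be handled exactly in near-linear time.

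**Theorem 9**
The number of distinct patterns common to $X$ and $Y$ can be computed for all shapes in $O(N\log^4N)$ total time. Taking $Y=X$ gives the number of distinct subarrays of $X$ of every shape.

*Proof* By inclusion–exclusion, it suffices to count the distinct patterns in $X$, in $Y$, and in the two together. The three computations are alike. Fix a relevant pair $(h,\tau)$.

A string containing an anchor determines the offset of its first anchor. Such strings therefore correspond one-to-one to pairs formed, for some anchor $u$, by a prefix of $\mathrm{left}(u)$ of length $a\ge0$ and a prefix of $\mathrm{right}(u)$ of length $b\ge2\tau$. The string has length $a+b$.

Build the tries of the left and right strings in compacted form. Decompose them into heavy paths (Sleator and Tarjan, 1983), assigning the implicit nodes of an edge to the path of its lower end. Each string meets $O(\log N)$ paths, and meets each in an initial segment.

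For a fixed pair of paths, each anchor meeting both covers a rectangle of depth pairs $(a,b)$. After restriction to $b\ge2\tau$, the nonempty rectangles share their lower corner. Over all pairs of paths there are $O((N/\tau)\log^2N)$ rectangles.

A string without an anchor is identified by its type, phase $\theta$ and length $\ell$. Put $a=(-\theta)\bmod L$ and $b=\ell-a$. Consider a stretch of this type with length $n'$ and initial phase $s$, and let $\alpha=(-s)\bmod L$. Its first position of phase $\theta$ has offset $\alpha-a$ if $a\le\alpha$, and $\alpha+L-a$ otherwise. So the string occurs in the stretch exactly when $(a,b)$ lies in

$$[0,\alpha]\times[0,n'-\alpha]\ \cup\ [0,L-1]\times[0,n'-\alpha-L].$$

Truncate these rectangles to $b\le6\tau$. For a fixed type they again share their lower corner.

A union of rectangles with a common lower corner is a staircase. After sorting, it splits into at most as many disjoint rectangles. Apply (5) to each, collect the coefficients in an array of length $O(\tau)$, and take suffix sums twice. This gives the counts for all $\ell\in[3\tau,6\tau)$ in $O((N/\tau)\log^3N+\tau)$ time.

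For fixed $h$ the relevant values of $\tau$ sum to $O(N/h)$. Together with (3), this proves the bound. ■

## 5 Prediction and Higher Dimensions

### 5.1 Kernel Expansions

A trained classifier evaluates $f(Y)=\sum_i\alpha_i\,k(X_i,Y)$. Put the strips of all the $X_i$ on one side, and multiply the coefficient of each anchor or piece of $X_i$ by $\alpha_i$. For each pair $(h,\tau)$, ignore the arrays that are too small. Lemma 6 does not need integer coefficients.

For $J$-geometric weights, the whole expansion is thus evaluated in $O(JN\log^4N)$ time, where $N$ is the total size of $Y$ and the $X_i$. Unlike the prediction bound for strings, this cost includes the size of the support arrays.

### 5.2 Higher Dimensions

Let $X,Y$ be cubes of side $n$ in a fixed dimension $d\ge3$, and let all boxes be features. Assume the weights are $J$-geometric in the longest side when the other sides are fixed. Assign each shape to its first longest axis, and read strips along that axis.

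A strip is now covered by $2^{d-1}$ components whose cross-sections have powers of two as sides. A stretch is an intersection of one run from each component. Its type and phase are obtained by applying (4) repeatedly, each time combining the current phase with the offset in the next component. The proofs of Lemmas 2, 5 and 6 then apply with constants depending on $d$. The preprocessing takes $O(N\log^dN)$ time.

There are $O(h^{d-2})$ cross-section shapes with longest side $h$, and each costs $O(J(N/h)\log^3N)$. The total is $O(JN^{2-2/d}\log^3N)$. One suffix tree per cross-section shape would cost $O(N^{2-1/d})$.

## 6 Conclusion

Passing from strings to arrays costs the suffix tree algorithm a factor $\rho$, which can be of order $\sqrt N$. For the standard weighting schemes we have reduced this factor to a polylogarithmic one. The same holds for arbitrary weights on binary features, and for arbitrary nonnegative weights up to relative error $\varepsilon$.

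For exact evaluation of (1) with arbitrary shape weights, we reach only $\sqrt\rho\log^3N$. The obstacle is the sum of sparse polynomial products in Theorem 7, and whether it can be computed in near-linear time remains open. Our bounds do not cover weights that depend on the content or position of a pattern. For very thin arrays, including strings, the $O(N\rho)$ suffix tree method remains faster.
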